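\documentclass[5p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{A short proof of a corrected stability theorem for PID-type
attitude tracking on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article revisits the theorem of Eslamiat, Wang and Sanyal that their
geometric PID-type law tracks a desired attitude in an asymptotically stable
manner. As stated in their 2019 preprint the theorem is false: for any gains,
some fast steady rotation is tracked unstably. We give a short proof of local
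exponential stability, for the same law, under one added hypothesis: the
supremum of the norm of the reference angular momentum is less than
$2\sqrt{k_D(k_D-k_I)}$, where $k_D>k_I$ are the derivative and integral gains.
The proof uses no Morse theory and no invariance principle. No larger constant
works for all inertias and attitude weights. We also prove almost global
stability, in the state space that includes the integrator, when the reference
angular velocity is bounded and $k_D$ is large. After a change to one term of
the law, this holds for every reference whenever $k_D>k_I$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
An integrator lets a feedback loop remove steady errors, but it also adds phase
lag and can destabilize a loop that is stable under proportional-derivative
(PD) control. For the attitude of a rigid body, PD feedback can be designed
directly on the rotation group $\SO$, with the total energy as a Lyapunov
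function~\cite{Kod}. Gyroscopic torques do no work and drop out of that
analysis. They need not drop out once an integrator is present.

Among geometric PID designs, the closest to the one studied here is that of
Zhang, Sarlette and Ling~\cite{ZSL}, who integrate the PD command. Their
Proposition~2 treats a double integrator on a Lie group, which is autonomous and
has no gyroscopic term. It proves convergence to the equilibrium set for
$k_D>k_I$, using a family of Lyapunov functions and LaSalle's principle.
Configuration-dependent biases are added in~\cite{ZLS}. Goodarzi, Lee and
Lee~\cite{GLL} and Maithripala and Berg~\cite{MB} obtain tracking with other
integrators. Eslamiat, Wang and Sanyal~\cite{EWS} use an integrator of the type
in~\cite{ZSL} for rigid body tracking, and leave a gyroscopic term in the closed
loop. Their Theorem~1 asserts asymptotically stable tracking for positive gains,
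with no restriction on the reference. Its proof assumes $k_D>k_I$, and relies on
a cited Morse lemma and an invariance-like theorem. A related journal article
is~\cite{EWHS}. We have not examined its full text, and our statements
concern~\cite{EWS} only.

The gyroscopic term is lost in equation~(19) of~\cite{EWS}, and we show that the
theorem itself fails, even when $k_D>k_I$. \emph{We therefore do not prove it as
stated.} We keep the control law and prove local exponential stability under a
bound on the reference angular momentum, with the best constant that is valid
for all inertias and attitude weights. The argument consists of two identities
and Lyapunov's direct method. It needs neither the critical points of the
attitude potential nor any limit-set argument.

Our Lyapunov function starts from the family in~\cite{ZSL}, with the inertia
inserted and the weight placed at the midpoint of the interval allowed there. We
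make it strict by a small cross term, a standard device used for instance
in~\cite{GLL}. Two choices keep the proof short. The midpoint weight reduces the
derivative to three terms, from which the best constant can be read off. The
cross term pairs the attitude error with the integrator, whose equation contains
neither the gyroscopic torque nor the reference.

Section~\ref{sec:form} describes the model and the controller, and
Section~\ref{sec:err} derives the error equations. Section~\ref{sec:main} proves
the corrected theorem. Its two subsections, which that proof does not use, show
why a hypothesis is needed and treat large initial errors. An example follows in
Section~\ref{sec:num}, and open questions in Section~\ref{sec:conc}.

\section{Problem Formulation}\label{sec:form}
\subsection{Attitude dynamics and reference}
Let $R\in\SO$ map body coordinates to inertial coordinates. Let $\Omega$ be the
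body angular velocity, $J=J\T>0$ the inertia and $\tau$ the control torque.
Writing $a^\times b=a\times b$, the equations of motion are
\begin{equation}\label{eq:dyn}
\dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau .
\end{equation}
The reference satisfies $\dot R_d=R_d(\Omega^d)^\times$, with $\Omega^d$
continuously differentiable for $t\ge0$. Its size will be measured by
\[
H=\sup_{t\ge0}\|J\Omega^d(t)\| .
\]
The tracking errors are $Q=R_d\T R$ and $\omega=\Omega-Q\T\Omega^d$.

\subsection{Control law}
Fix gains $k_P,k_D,k_I>0$ and a matrix $K=\diag(k_1,k_2,k_3)$ of distinct
positive weights. With $e_1,e_2,e_3$ the standard basis, put
\[
\Psi=\tr\big(K(I-Q)\big),\qquad S=\sum_{i=1}^3k_i\,(Q\T e_i)\times e_i .
\]
The controller of~\cite{EWS}, where $S$ and $F$ are written $S_K(Q)$ and $F_I$,
is
\begin{align}
J\dot F&=-k_PS-k_D\omega,\label{eq:F}\\
\tau&=k_IF-k_PS-k_D\omega\nonumber\\
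&\quad+J(Q\T\dot\Omega^d-\omega^\times Q\T\Omega^d)
-J\Omega\times Q\T\Omega^d.\label{eq:tau}
\end{align}
In~\cite{EWS} the integrator starts at $F(0)=0$. Our stability results allow
other initial values as well, and our counterexamples respect $F(0)=0$.

\section{Tracking error kinematics and dynamics}\label{sec:err}
Differentiating the errors gives $\dot Q=Q\omega^\times$ and
$\dot\omega=\dot\Omega-Q\T\dot\Omega^d+\omega^\times Q\T\Omega^d$. Abbreviate
\[
u=k_IF-k_D\omega,\qquad g=J\Omega\times\omega,
\]
and note that $\omega\T g=0$. Equations (\ref{eq:dyn})--(\ref{eq:tau}) yield
\begin{align}
J\dot\omega&=u+g-k_PS,\label{eq:om}\\
J(\dot F-\dot\omega)&=-k_IF-g.\label{eq:z}
\end{align}
Exact tracking is the equilibrium $(Q,\omega,F)=(I,0,0)$. Near it we write
$Q=\exp(\theta^\times)$ and use the coordinates $x=(\theta,\omega,F)\in\bR^9$.

By (\ref{eq:z}), the derivative of $\frac12(F-\omega)\T J(F-\omega)$ contains
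$-F\T g$. This is the term missing from equation~(19) of~\cite{EWS}.

\section{Main Result}\label{sec:main}
\begin{lemma}\label{lem}
Along $\dot Q=Q\omega^\times$ we have $\dot\Psi=\omega\T S$ and
$\|\dot S\|\le(\tr K)\|\omega\|$. With $P=(\tr K)I-K>0$,
\begin{equation}\label{eq:taylor}
S=P\theta+O(\|\theta\|^2),\quad
\Psi=\tfrac12\theta\T P\theta+O(\|\theta\|^3).
\end{equation}
\end{lemma}

\begin{proof}
In terms of the unit vectors $r_i=Q\T e_i$, we have
$S=\sum k_i\,r_i\times e_i$ and $\Psi=\frac12\sum k_i\|r_i-e_i\|^2$. Substitute
$\dot r_i=r_i\times\omega$ for the first two claims, and
$r_i=e_i+e_i\times\theta+O(\|\theta\|^2)$ for (\ref{eq:taylor}).
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
H^2<4k_D(k_D-k_I).
\end{equation}
Then under the law (\ref{eq:F})--(\ref{eq:tau}) the equilibrium $(I,0,0)$ is
locally exponentially stable, uniformly in the initial time. In particular, the
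tracking of $(R_d,\Omega^d)$ is asymptotically stable.
\end{theorem}

\begin{proof}
Put $d=k_D-k_I>0$. By (\ref{eq:om}) and Lemma~\ref{lem}, the energy
$E=\frac12\omega\T J\omega+k_P\Psi$ satisfies $\dot E=\omega\T u$. Let
\[
V=(k_D+d)E+\tfrac12k_I(F-\omega)\T J(F-\omega).
\]
Since $k_I(F-\omega)=u+d\omega$ and $k_IF=u+k_D\omega$, equation (\ref{eq:z})
gives
\begin{align}
\dot V&=(k_D+d)\,\omega\T u-(u+d\omega)\T(u+k_D\omega+g)\nonumber\\
&=-\|u\|^2-u\T g-k_Dd\,\|\omega\|^2.\label{eq:Vdot}
\end{align}
Fix $\eta>H$ with $\eta^2<4k_Dd$. As $\Omega^d$ is bounded,
$\|J\Omega\|\le H+O(\|x\|)$ uniformly in $t$. So on a fixed neighborhood of
$x=0$,
\begin{equation}\label{eq:g}
\|g\|\le\eta\|\omega\|.
\end{equation}
The form $a^2-\eta ab+k_Dd\,b^2$ is positive definite. Hence, wherever
(\ref{eq:g}) holds, $\dot V\le-\alpha(\|\omega\|^2+\|F\|^2)$ with a constant
$\alpha>0$.

The integrator supplies decay in $S$. By (\ref{eq:F}), Lemma~\ref{lem} and
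Young's inequality, there is a constant $c$ with
\begin{align*}
\ddt(S\T JF)&=-k_P\|S\|^2-k_DS\T\omega+\dot S\T JF\\
&\le-\tfrac12k_P\|S\|^2+c(\|\omega\|^2+\|F\|^2).
\end{align*}
Let $U=V+\varepsilon S\T JF$ with $\varepsilon>0$ small. Wherever (\ref{eq:g})
holds,
\begin{equation}\label{eq:Udot}
\dot U\le-\beta\,(\|S\|^2+\|\omega\|^2+\|F\|^2)
\end{equation}
with a constant $\beta>0$. By (\ref{eq:taylor}), both $V$ and the sum in
(\ref{eq:Udot}) are positive definite quadratic forms in $x$ up to
$O(\|x\|^3)$. For small $\varepsilon$, so is $U$. Thus near $x=0$ the function
$U$ is comparable to $\|x\|^2$ and satisfies $\dot U\le-\gamma U$ for some
$\gamma>0$.
\end{proof}

\subsection{Instability for fast references}
Call the tracking \emph{unstable} if there are solutions with $F(0)=0$ whose
errors $(Q,\omega)$ start arbitrarily close to $(I,0)$ and leave a fixed
neighborhood of it. Part~(a) below refutes Theorem~1 of~\cite{EWS}. Part~(b)
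shows that the right side of (\ref{eq:hyp}) cannot be increased.

\begin{theorem}\label{thm:unst}
Consider the law (\ref{eq:F})--(\ref{eq:tau}) with any positive gains.

(a) For every $J$ and $K$, the tracking is unstable for some constant
$\Omega^d$.

(b) If $H\ge0$ and $H^2>4k_D(k_D-k_I)$, the tracking is unstable for $J=I$,
$\Omega^d=He_3$ and some $K$.
\end{theorem}

\begin{proof}
For constant $\Omega^d$ the error system is autonomous. Its linearization
$\dot x=Ax$ consists of $\dot\theta=\omega$, (\ref{eq:F}) and (\ref{eq:om}),
with $S$ replaced by $P\theta$ and $g$ by $h\times\omega$, where $h=J\Omega^d$.
Eliminating $\omega$ and $F$ shows that $s\ne0$ is an eigenvalue of $A$ exactly
when
\begin{equation}\label{eq:N}
N(s)=s^3J-s^2h^\times+(sI+k_IJ^{-1})(k_PP+k_DsI)
\end{equation}
is singular. We first find such an $s$ with $\operatorname{Re}s>0$ in each case.

(a) Let $B=k_Ik_PJ^{-1}P$ and $q(\mu)=\det(B-\mu e_3^\times)$. This is a
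quadratic with leading coefficient $B_{33}=k_Ik_P(J^{-1})_{33}P_{33}>0$ and
$q(0)\ne0$, so it has a nonzero root. Hence, for a suitable sign,
$q(\pm\zeta^2)$ has a zero with $\operatorname{Re}\zeta>0$. Take
$h=\pm\lambda^2e_3$ with that sign. As $\lambda\to\infty$,
$\det N(\zeta/\lambda)\to q(\pm\zeta^2)$ locally uniformly in $\zeta$.
Rouch\'e's theorem gives the required eigenvalue for large $\lambda$.

(b) Allow $k_1=k_2$ for the moment, and let $p=k_P(k_1+k_3)$, which can be any
positive number. The vector $w=(1,-\im,0)\T$ satisfies $e_3^\times w=\im w$, so
$N(s)w=0$ if $p$ equals
\[
\phi(s)=\frac{s^2(\im H-s)}{s+k_I}-k_Ds .
\]
For real $\nu$,
\[
\operatorname{Im}\phi(\im\nu)=
-\nu\,\frac{(k_D-k_I)\nu^2+k_IH\nu+k_Dk_I^2}{k_I^2+\nu^2}.
\]
By the assumption on $H$, the numerator of the fraction has a simple real root
$\nu_0\ne0$. Thus $\operatorname{Im}\phi(\im\nu)$ changes sign at $\nu_0$, and
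substitution gives $\phi(\im\nu_0)=k_D\nu_0^2/k_I>0$. By continuity, for small
$\sigma>0$ there is $\nu$ near $\nu_0$ such that $\phi(\sigma+\im\nu)$ is real
and positive. With this value of $p$, $\sigma+\im\nu$ is an eigenvalue. An
eigenvalue stays in the open right half-plane when $K$ is perturbed slightly to
have distinct entries.

It remains to account for $F(0)=0$. Suppose the tracking is not unstable. By
(\ref{eq:z}), $z=F-\omega$ obeys the stable linear equation
$J\dot z=-k_Iz-(k_I\omega+g)$, whose input is small while $\omega$ is small. So
all solutions starting close enough to $0$ in the subspace $L=\{F=0\}$ remain in
a prescribed neighborhood of $x=0$.

We use the center-stable manifold theorem (\cite[Theorem~III.7]{Shub}, applied
to the time-one map). It says that the forward orbits remaining in a small
neighborhood of the equilibrium lie on a $C^1$ manifold tangent there to $X$,
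the sum of the generalized eigenspaces of $A$ with $\operatorname{Re}s\le0$.
Hence $L\subset X$, and so $L+AL\subset X\ne\bR^9$. But the $F$-component of
$A(0,\omega,0)$ is $-k_DJ^{-1}\omega$, so $L+AL=\bR^9$, a contradiction.
\end{proof}

\subsection{Large initial errors}
The abstract of~\cite{EWS} also announces almost global stability. Inequality
(\ref{eq:Udot}) leads to it once (\ref{eq:g}) is known to hold eventually. The
proof below borrows two familiar tools: a normalized cross term, as in robot
control~\cite{WRK}, and the cone argument of invariant manifold theory.

\begin{theorem}\label{thm:glob}
Assume one of the following.

(a) The law is (\ref{eq:F})--(\ref{eq:tau}), $\Omega^d$ is bounded, and $k_D$ is
sufficiently large in terms of $J$, $K$, $k_P$, $k_I$ and $\sup\|\Omega^d\|$.

(b) The last term of (\ref{eq:tau}) is replaced by $-J\Omega\times\Omega$, and
$k_D>k_I$. The reference is arbitrary.

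Then $(I,0,0)$ is locally exponentially stable, and every solution converges to
$(Q_*,0,0)$ for one of the four diagonal matrices $Q_*\in\SO$. The initial
states with $Q_*\ne I$ form a null set in $\SO\times\bR^3\times\bR^3$.
\end{theorem}

\begin{proof}
\emph{Step 1: solutions are bounded and eventually satisfy (\ref{eq:g}).}
In case~(b) the error equations hold with $g=0$. The proof of
Theorem~\ref{thm:main} then applies with $\eta=0$, and solutions are bounded
because $V$ is proper and nonincreasing.

In case~(a), let $k_D\ge1$, and let $C$ denote positive constants that depend
only on the listed data. Put $m=k_P\tr K\ge k_P\|S\|$. The function
$W=k_DE+\frac12k_IF\T JF$ satisfies
\[
\dot W=-k_D^2\|\omega\|^2-k_Ik_PF\T S\le-k_D^2\|\omega\|^2+k_Im\|F\|.
\]
Let $\rho=2mF/\sqrt{1+\|F\|^2}$. Then $\|\rho\|\le2m$,
$\rho\T F\ge2m(\|F\|-1)$ and
$\|\dot\rho\|\le2m\|\dot F\|\le C(1+k_D\|\omega\|)$. Since
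$\|g\|\le C(1+\|\omega\|)\|\omega\|$, equation (\ref{eq:om}) gives
\[
\ddt(\rho\T J\omega)\ge2k_Im\|F\|-C(1+k_D\|\omega\|+k_D\|\omega\|^2).
\]
For large $k_D$, the function $Y=W-\rho\T J\omega$ therefore obeys
\[
\dot Y\le-\tfrac12k_D^2\|\omega\|^2-k_Im\|F\|+C .
\]
If $\dot Y>-1$, this forces $\|\omega\|+\|F\|\le C$, and hence $Y\le Ck_D$. So
$Y$ is bounded above along each solution, and $Y\le Ck_D$ after a finite time.
On the other hand,
\[
Y\ge\tfrac12k_D\,\omega\T J\omega+\tfrac12k_IF\T JF-C\|\omega\|.
\]
Thus solutions are bounded, and eventually $\|\omega\|\le C_0$, with $C_0>0$
independent of $k_D$ and of the solution. Where $\|\omega\|\le C_0$, inequality
(\ref{eq:g}) holds with $\eta=\|J\|(C_0+\sup\|\Omega^d\|)>H$. Take $k_D$ so
large that also $\eta^2<4k_D(k_D-k_I)$. Then Theorem~\ref{thm:main} and its
proof apply with this $\eta$.

\emph{Step 2: convergence.}
By Step~1 and (\ref{eq:Udot}), $\|S\|^2+\|\omega\|^2+\|F\|^2$ is integrable in
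time. Its derivative is bounded, so it tends to zero. Now $S^\times=KQ-Q\T K$.
If $S=0$, then $KQ$ is symmetric with square $K^2$. It therefore commutes with
$K^2$ and is diagonal. So $Q(t)$ approaches the finite set of diagonal
rotations, and converges to one of them.

\emph{Step 3: the exceptional set.}
Fix a diagonal $Q_*\ne I$ and use coordinates $x=(\theta,\omega,F)$ with
$Q=Q_*\exp(\theta^\times)$. The computation of (\ref{eq:taylor}), with $KQ_*$ in
place of $K$, expands $S$ and $\Psi-\Psi(Q_*)$ with the matrix
$P_*=\tr(KQ_*)I-KQ_*$. Its diagonal entries have the form
$\pm k_j\pm k_l\ne0$, and one of them is $-k_j-k_l$. Hence
$U=U(0)+x\T Mx+O(\|x\|^3)$ with $M$ symmetric and $v\T Mv<0$ for some $v$.

Write the system as $\dot x=f(t,x)$ and let $A(t)=\partial_xf(t,0)$. Inequality
(\ref{eq:Udot}) holds near $x=0$, and $P_*$ is invertible. Comparing quadratic
terms gives $2x\T MA(t)x\le-\beta'\|x\|^2$ for all $t$ and $x$, with
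$\beta'>0$. On a closed ball $\mathcal B$ of radius $r$ about $0$,
\[
f(t,x)-f(t,y)=A(t)(x-y)+O(r\|x-y\|)
\]
uniformly in $t$. So for small $r$, the quantity $(x-y)\T M(x-y)$ is
nonincreasing along any two solutions that stay in $\mathcal B$. By Step~2 both
tend to $0$, so this quantity is never negative.

Let $\mathcal B_n$ be the closed set of states at time $n$ whose solutions stay
in $\mathcal B$ for $t\ge n$. We have shown that it meets each line parallel to
$v$ at most once, so it is null by Fubini's theorem. The flow from time $0$ to
time $n$ is a diffeomorphism onto its image, so the preimage of $\mathcal B_n$
is null. These preimages, for $n=0,1,2,\dots$, cover the initial states
attracted to $(Q_*,0,0)$.
\end{proof}

\section{Numerical Example}\label{sec:num}
Take $J=I$, $K=\diag(1,2,3)$, $k_P=k_I=1$, $k_D=2$ and $\Omega^d=He_3$.
Theorem~\ref{thm:main} gives stability for $H<2\sqrt2\approx2.83$. The matrix
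(\ref{eq:N}) is block diagonal, and its upper $2\times2$ block has determinant
\[
(s^3+2s^2+7s+5)(s^3+2s^2+6s+4)+H^2s^4 .
\]
At $H=3$ this equals
\[
s^6+4s^5+26s^4+35s^3+60s^2+58s+20 .
\]
To two decimals, the first column of its Routh array is $1$, $4$, $17.25$,
$24.45$, $7.85$, $-8.92$, $20$. Two roots therefore lie in the open right
half-plane. By the last part of the proof of Theorem~\ref{thm:unst}, the
tracking is already unstable at $H=3$, although $k_D>k_I$.

\section{Conclusion and Future Work}\label{sec:conc}
The law of~\cite{EWS} does not track every reference stably. Under the bound
(\ref{eq:hyp}), its local exponential stability follows from the identity
(\ref{eq:Vdot}) and one cross term. We have not decided the case of equality in
(\ref{eq:hyp}), or whether (\ref{eq:hyp}) alone implies almost global stability.
The exceptional set in Theorem~\ref{thm:glob} is null in the full state space,
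and we have not shown that it is also null within the slice $F(0)=0$.
Disturbance torques are not treated here.

\end{document}
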